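# The Approximability of Communication Tree Selection for Signal Temporal Logic Formation Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchesini, Liu, Lindemann and Dimarogonas decompose a Signal Temporal Logic (STL) task over a given communication tree by convex optimization. They leave open how to find a better tree when their program is infeasible. We determine how well this can be done for formation tasks, that is, conjunctions of *always* tasks on relative positions with polytopic truth sets and a common time interval. A tree is judged by the communication range at which the decomposition becomes feasible. With $N$ agents, every tree is within a factor $N-1$ of the best one. We prove that, in every fixed dimension $n\ge2$ and under the Exponential Time Hypothesis, the best factor achievable in deterministic polynomial time is

$$\Theta\!\left(\frac{N\log\log\log N}{\log\log N}\right).$$

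The upper bound is unconditional. The lower bound holds in the plane, for polygons with horizontal, vertical and diagonal sides. It persists if the decomposed tasks may have arbitrary shapes and the communication graph may have cycles. Assuming only $\mathrm P\ne\mathrm{NP}$, no factor $N^{1-\varepsilon}$ with $\varepsilon>0$ is achievable.

## I. Introduction

Feedback controllers for collaborative STL tasks typically require agents that share a task to exchange their states. With range-limited communication this can fail. The authors of [1] therefore replace each task between non-communicating agents by tasks along a path of a communication tree. The tree is fixed beforehand through boolean *communication tokens*, and the new truth sets are computed by a convex program. If the program is infeasible, they suggest trying other tokens, and they leave a method for doing so as future work [1, Sec. VI-C].

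We ask how good such a method can be. We consider a single formation, for which the program of [1] loses nothing once the tree is given (Proposition 1). The whole difficulty then lies in the tokens. We show that in the worst case an efficient method can improve on an arbitrary tree only by a factor of order

$$\lambda(N):=\frac{\log\log N}{\log\log\log N},$$

unless the Exponential Time Hypothesis (ETH) fails, and that this factor is attained.

STL decomposition by convex optimization was proposed in [2]. The communication-constrained decompositions of [1], [3] and the observer-based alternative of [4] all take the communication graph as given. The closest complexity results we know concern *best-case connectivity with uncertainty*, where one point is chosen from each of several independent regions so as to minimize the longest edge of a spanning tree. Chambers et al. [5] prove that this problem is NP-hard for segments and for squares. When the regions are pairs of points, they prove it NP-hard to approximate below $\sqrt5/2$. Cabello and Gajser [6] solve it exactly when only a few points are uncertain, each on a segment. In our problem the regions are convex, but the collaborative tasks couple them. We know of no earlier superconstant lower bound or sublinear approximation factor for it. Our contributions are the following:

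i) We construct a planar formation in which connectivity forces a discrete choice among $2^h$ alternatives. Its diameter is only $O(\log h/\log\log h)$ communication ranges (Lemma 1).

ii) We deduce that, for formation tasks in dimension $n\ge2$, no polynomial-time algorithm achieves a factor $o(N/\lambda(N))$ under ETH, or a factor $N^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$ (Theorem 1).

iii) We give a polynomial-time algorithm with factor $O(N/\lambda(N))$ for formation tasks in every fixed dimension (Theorem 2).

Some of our devices have precedents. Passing from binary strings to the depths at which they branch is the idea behind the stepping-up lemma of Ramsey theory [7]. Combining solutions that agree with growing sets of corrected points is used in online learning with a consistent oracle [8], [9]. Our rule for discarding such solutions resembles a finite-injury priority argument. The sampling method is that of [10].

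Section II gives the preliminaries and Section III states the problem. Sections IV and V prove the lower bound, Section VI presents the algorithm, and Section VII concludes.

## II. Notation and Preliminaries

The agents are $\mathcal V=\{1,\dots,N\}$. Agent $i$ has position $x_i\in\mathbb R^n$, and $e_{ij}:=x_j-x_i$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Logarithms are binary, algorithms are deterministic, and input data are rational. A binary string $\sigma$ has length $|\sigma|$ and children $\sigma0,\sigma1$. Its prefix of length $a$ is $\sigma|_a$, and $\emptyset$ is the empty string.

### A. Formation tasks

A *formation task* is a formula

$$\psi=\bigwedge_{(i,j)\in\mathcal E_\psi}G_{[t_0,t_1]}\,(e_{ij}\in\mathcal B_{ij}),\qquad 0<t_0\le t_1 .$$

Each *truth set* $\mathcal B_{ij}=-\mathcal B_{ji}$ is a bounded polytope given by linear inequalities. A signal satisfies $\psi$ if, throughout $[t_0,t_1]$, it stays in the polyhedron

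$$K:=\{x\in(\mathbb R^n)^N \mid x_j-x_i\in\mathcal B_{ij}\ \ \forall (i,j)\in\mathcal E_\psi\}.$$

**Assumption 1.** The set $K$ is nonempty. The agents start at a common location, so that the tokens can select any spanning tree on $\mathcal V$. As in the program of [1], input bounds play no role.

### B. Communication trees and decompositions

The *range* of a spanning tree $T$ and the *optimal range* are

$$r(T):=\min_{x\in K}\ \max_{(u,v)\in T}\|x_v-x_u\|,\qquad r^\star:=\min_T r(T).$$

The first minimum is attained because linear images of polyhedra are closed. Let $\beta(x)$ be the least $r$ such that joining all agents at distance at most $r$ in $x$ gives a connected graph. Then $r^\star=\min_{x\in K}\beta(x)$. In particular, no connected communication graph supports $\psi$ with a range below $r^\star$, even if it has cycles or varies in time.

**Definition 1.** A *decomposition* of $\psi$ over $T$ with range $r_c$ assigns a *piece* $\bar{\mathcal B}^{ij}_{uv}\subset\mathbb R^n$ to each task $(i,j)\notin T$ and each edge $(u,v)$ of the path from $i$ to $j$ in $T$. Reversing an edge negates its pieces. It is required that:

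1. the Minkowski sum of the pieces of $(i,j)$ is contained in $\mathcal B_{ij}$;
2. every piece is contained in the ball of radius $r_c$ about the origin;
3. on each edge of $T$, this ball, the pieces on the edge, and the truth set of the edge (if it has one) share a point.

For a formation task, these are the inclusion, communication consistency and conflict conditions of [1]. There each piece must also be *similar* to $\mathcal B_{ij}$, meaning a positively scaled translate of it.

**Proposition 1.** If $r_c<r(T)$, no decomposition over $T$ exists, whatever the shapes of the pieces. If $r_c>r(T)$, one with similar pieces exists.

*Proof:* See the Appendix. ∎

Let $r_\infty(T)$ and $r^\star_\infty$ be defined like $r(T)$ and $r^\star$, using the maximum norm. Then $r_\infty(T)$ is the value of a linear program, and

$$r_\infty(T)\le r(T)\le\sqrt n\,r_\infty(T).\tag{1}$$

### C. Complexity assumptions

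By [11], ETH is equivalent to the existence of $\varepsilon>0$ such that 3-SAT with $s$ clauses cannot be solved in time $O(2^{\varepsilon s})$. We use a standard consequence (cf. [12]).

**Proposition 2.** Under ETH there is no constant $C$ such that, for every fixed $k$, the existence of a $k$-clique in a graph with $\nu$ vertices can be decided in time $O(\nu^C)$.

*Proof:* See the Appendix. ∎

## III. Problem Formulation

**Problem 1.** Given a formation task with $N$ agents in a fixed dimension $n$, find a spanning tree $T$ with $r(T)\le A(N)\,r^\star$. The function $A$ is the *factor* of the algorithm.

By Proposition 1, such a tree makes the program of [1] feasible whenever the available range exceeds $A(N)\,r^\star$. In an optimal configuration any two agents are within $(N-1)r^\star$ of each other, so every tree achieves the factor $N-1$.

**Example 1.** Suppose the tasks prescribe $e_{i,i+1}=(1,0)$ for all $i<N$. The path $1,\dots,N$ has range $1$, while any tree containing the link $(1,N)$ has range $N-1$.

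## IV. Forcing a Discrete Choice by Connectivity

Since $K$ is convex, it contains all mixtures of any configurations that we wish to encode. In this section we arrange agents so that a mixture is disconnected at range $1$ unless one alternative carries more than half of its weight.

### A. The selector

Given $h\ge1$, let $q\ge2$ be the least integer with $q^{q^3}>h$, and set

$$m:=q^3,\qquad W:=100m .$$

If $q>2$, minimality gives $(q-1)^3\log(q-1)\le\log h$. Hence, as $h\to\infty$,

$$m=O(\log h/\log\log h).\tag{2}$$

A *weighting* is a nonnegative function $w$ on the binary strings of length at most $h$, with $w(\emptyset)=W$ and $w(\sigma)=w(\sigma0)+w(\sigma1)$ for $|\sigma|<h$. Strings of length $h$ are *leaves*.

Two integers $a<b$ are *siblings of order* $j\ge0$ if

$$a=uq^{j+1}+dq^j,\qquad b=uq^{j+1}+d'q^j$$

for integers $u\ge0$ and $1\le d<d'\le q-1$. Their *colour* is $\kappa(a,b):=dq+d'<q^2$. The order is the largest $j$ such that $q^j$ divides $b$, and the colour determines $d$ and $d'$.

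**Definition 2.** The *selector* of $w$ consists of three families of points, called *panels*, each in its own copy of the plane:

- *fork points* $P^F_\sigma=\big(w(\sigma0),\,w(\sigma1)\big)$, for $|\sigma|<h$;
- *ruler points* $P^R_{\sigma,j}=\big(w(\sigma),\,2j\big)$, for $0\le j\le m$ such that $q^j$ divides $|\sigma|$;
- *span points* $P^S_{\sigma,a}=\big(w(\sigma),\ 5q\,\kappa(a,|\sigma|)+w(\sigma|_a)-w(\sigma)\big)$, for siblings $a<|\sigma|$.

Points with different indices count as distinct even if they coincide. Each panel lies in $[0,W]\times[0,2W]$. The vertical lines at abscissae $0$ and $W$ are the *walls*. The weighting is *anchored* if every point can reach a wall by steps of length at most $1$ through points of its own panel.

If one leaf has weight $W$, all points lie on the walls. The following lemma is an approximate converse.

**Lemma 1.** Every anchored weighting has a leaf of weight greater than $W/2$.

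Informally, the weight along a path of the binary tree could fall to $W/2$ abruptly or gradually. The fork points exclude abrupt losses. The ruler points force a gradual loss to be spread, over some stretch, across the values of a single $q$-ary digit of the depth. A span point detects that stretch.

### B. Analysis of the selector

Fix an anchored weighting, and call $\sigma$ *heavy* if $w(\sigma)>W/2$. Two strings of which neither is a prefix of the other have total weight at most $W$. So the heavy strings are the prefixes $\sigma_0,\dots,\sigma_\ell$ of a single string, where $|\sigma_b|=b$. The function $f(b):=w(\sigma_b)$ is nonincreasing, with $f(0)=W$. For the rest of the section, suppose for a contradiction that $\ell<h$.

For $0\le j\le m$, let

$$X_j:=\{f(b)\mid 0\le b\le\ell,\ q^j\text{ divides }b\}.$$

A *$j$-gap* is a connected component of $(W/2,W)\setminus X_j$. Let $\gamma_j$ be the largest length of a $j$-gap. The sets $X_j$ decrease with $j$, so $\gamma_j$ is nondecreasing. Since $\ell<q^m$, we have $X_m=\{W\}$ and $\gamma_m=50m$.

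**Fact 1.** $\gamma_0\le3$.

*Proof:* We first show that if $f(b)>W/2+2$, then some child of $\sigma_b$ has weight at most $3$. Otherwise both coordinates of $P^F_{\sigma_b}$ exceed $3$, so its abscissa lies in $(3,W-3)$. By anchoring, another fork point $P^F_\tau$ lies within distance $1$ of it. Then both children of $\tau$ have weight above $2$, and $|w(\tau)-f(b)|\le2$.

In particular $\tau$ is heavy, so one of $\tau,\sigma_b$ is a proper prefix of the other. Their weights then differ by at least the weight of one child of the shorter string, which exceeds $2$. This is a contradiction.

It follows that $f(b)-f(b+1)\le3$ for all $b<\ell$, the case $f(b)\le W/2+2$ being trivial. Also $f(\ell)\le W/2+3$, since otherwise $\sigma_\ell$ would have a heavy child. ∎

**Fact 2.** For each $j$, at most one $j$-gap has length greater than $1$.

*Proof:* Suppose $(s,s')$ and $(t,t')$ are two such gaps, with $s'\le t$. Consider the ruler points at height $2j$ with abscissa in $[s',t]$. There is at least one, because $s'\in X_j$. No ruler point at this height has its abscissa in a $j$-gap, and ruler points at other heights are at least $2$ away. The points considered are therefore more than $1$ away from all other ruler points and from both walls. This contradicts anchoring. ∎

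We will use the following observation repeatedly.

(∗) *The depths $b\le\ell$ for which $f(b)$ lies in a given $(j+1)$-gap all lie strictly between the same two consecutive multiples of $q^{j+1}$.*

Indeed, these depths are consecutive integers by monotonicity of $f$, and none is divisible by $q^{j+1}$.

**Fact 3.** There are $j<m$, a $j$-gap $I$ of length at least $10m$, and an open interval $J$ of length $19$, such that $J$ is disjoint from $I$ and lies in a $(j+1)$-gap.

*Proof:* By (∗), a $(j+1)$-gap contains at most $q-1$ points of $X_j$, and so splits into at most $q$ $j$-gaps. By Fact 2, all but the longest of these have length at most $1$. Thus $\gamma_{j+1}\le\gamma_j+q$.

Let $j_0$ be the first index with $\gamma_{j_0}\ge10m$. Fact 1 gives $j_0\ge1$, so $\gamma_{j_0}<10m+q\le11m$. Since $\gamma_m=50m$, some $j$ with $j_0\le j<m$ satisfies $\gamma_{j+1}-\gamma_j\ge39$.

Let $I$ be the longest $j$-gap. By Fact 2, the $(j+1)$-gap containing $I$ is the longest $(j+1)$-gap. Removing $I$ from it leaves at most two intervals of total length at least $39$. One of them contains the required $J$. ∎

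*Proof of Lemma 1:* Take $j$, $I$ and $J=(s,s+19)$ from Fact 3. By Fact 2, every $j$-gap that meets $J$ has length at most $1$. Every closed unit interval in $J$ therefore meets $X_j$. Choose multiples $a,b\le\ell$ of $q^j$ with

$$f(b)\in[s+2,s+3],\qquad f(a)\in[s+7,s+8].$$

By (∗), $a<b$ are siblings of order $j$. Let $\kappa$ be their colour, and let $\Delta:=f(a)-f(b)\in[4,6]$.

The point $P^S_{\sigma_b,a}$ is more than $1$ away from the walls, so another span point $P^S_{\tau,a'}$ lies within distance $1$ of it. Then $w(\tau)\in[s+1,s+4]\subset J$, so $\tau=\sigma_{b'}$ for some $b'\le\ell$. Let $j'$ and $\kappa'$ be the order and colour of the siblings $a'<b'$, and let $\Delta':=f(a')-f(b')\ge0$. Since $f(b')\notin X_{j+1}$, we have $j'\le j$. Comparing ordinates gives

$$|5q(\kappa'-\kappa)+\Delta'-\Delta|\le1.\tag{3}$$

As $5q|\kappa'-\kappa|<5m$, this implies $\Delta'<5m+7<10m$. We now sharpen this bound.

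- If $j'<j$, no multiple of $q^j$ lies in $[a',b']$. The open interval $(f(b'),f(a'))$ then avoids $X_j$. It is either empty or contained in a $j$-gap meeting $J$. Hence $\Delta'\le1$.
- If $j'=j$, both ends of that interval belong to $X_j$, and $X_j$ cuts it into at most $q$ $j$-gaps. None of them is $I$, because $\Delta'<10m$. Hence $\Delta'\le q$.

In both cases $|\Delta'-\Delta|\le\max\{q,6\}<5q-1$, so (3) forces $\kappa'=\kappa$. Then (3) gives $\Delta'\ge3$, which excludes the first case.

The two sibling pairs thus have the same order and the same colour. By (∗), they also lie between the same consecutive multiples of $q^{j+1}$. So $(a',b')=(a,b)$, contradicting the choice of a different span point. Therefore $\ell=h$. ∎

## V. Hardness of Tree Selection

We now realize $k$ selectors by collaborative tasks, and build their walls out of agents.

**Lemma 2.** Let $\Gamma$ be a graph with $\nu$ vertices and let $2\le k\le\nu$. Let $h=\lceil\log\nu\rceil$, with $m$ as in Section IV. For every $N\ge20k\nu m$ one can construct, in time polynomial in $N$, a planar formation task with $N$ agents and $K\ne\emptyset$ such that:

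1. if $\Gamma$ has a $k$-clique, then $r^\star\le4200\,km/N$;
2. if $\Gamma$ has no $k$-clique, then $r^\star>1$.

All inequalities defining the truth sets have normals in $\{-1,0,1\}^2$.

*Proof:* Add isolated vertices to $\Gamma$ and identify its vertex set with the set of leaves. The task will describe, up to a common translation, one configuration for each $k$-tuple of weightings $w_1,\dots,w_k$ satisfying

$$w_g(\sigma)+w_{g'}(\tau)\le W\tag{4}$$

for all $g\ne g'$ and all leaves $\sigma,\tau$ that are equal or nonadjacent. The uniform weightings $w_g(\sigma)=2^{-|\sigma|}W$ satisfy (4), so $K$ will be nonempty.

*Agents.* Place an agent at every point of the $k$ selectors, shifting the $3k$ panels upwards by $3W,6W,\dots,9kW$ respectively. For every $g$ and $\sigma$, add a *helper* agent at $P^H_\sigma=(0,w_g(\sigma))$, without a shift. In each selector there are fewer than $4\nu$ strings, and each accounts for at most $m+q+3\le2m$ agents. So at most $8k\nu m\le0.4N$ agents are used.

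Let $Y=(9k+2)W$. The *frame* is the polygonal path

$$(0,Y)\to(0,0)\to(W,0)\to(W,Y).$$

Its length is $(18k+5)W\le2100km$. Space the remaining agents evenly along it, including both ends. They divide it into at least $N/2$ parts, so their spacing is at most $4200km/N$.

*Tasks.* Write $p_1,p_2$ for the two coordinates. A task can fix or bound the difference between two agents in any of $p_1$, $p_2$, $p_1+p_2$ and $p_1-p_2$. Use one frame agent as a reference, and translate so that it sits at its intended position.

By tasks with the reference, fix the other frame agents, the ordinates of the ruler agents, and the abscissae of the helpers. In each selector, define $w(\sigma)$ as the abscissa of $P^R_{\sigma,0}$, and require $w(\sigma)\ge0$ and $w(\emptyset)=W$.

Next, impose the following equalities within each selector. They are understood after subtracting the panel shifts and the constants $5q\kappa$.

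| Agent | agrees with | in |
|---|---|---|
| $P^R_{\sigma,j}$, $j\ge1$ | $P^R_{\sigma,0}$ | $p_1$ |
| $P^H_\sigma$ | $P^R_{\sigma,0}$ | $p_1+p_2$ |
| $P^S_{\sigma,a}$ | $P^R_{\sigma,0}$ | $p_1$ |
| $P^S_{\sigma,a}$ | $P^R_{\sigma\vert_a,0}$ | $p_1+p_2$ |
| $P^F_\sigma$ | $P^R_{\sigma0,0}$ | $p_1$ |
| $P^F_\sigma$ | $P^H_{\sigma1}$ | $p_2$ |
| $P^F_\sigma$ | $P^R_{\sigma,0}$ | $p_1+p_2$ |

The first six rows put every agent at its intended position. The last row then says that $w(\sigma)=w(\sigma0)+w(\sigma1)$. Inequality (4) is a bound on the difference in $p_1-p_2$ between $P^R_{\sigma,0}$ of selector $g$ and $P^H_\tau$ of selector $g'$.

Finally, merge the constraints on each pair of agents and intersect the result with $[-Y,Y]^2$. This makes every truth set bounded and excludes none of the configurations.

*Proof of 1.* Let $w_g$ put its entire weight on the $g$-th vertex of a clique. Then (4) holds, and all agents lie on the frame. Hence $\beta(x)$ is at most the spacing of the frame agents.

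*Proof of 2.* Suppose $\beta(x)\le1$ for some $x\in K$. Each panel is at least $W$ away from the other panels and from the bottom of the frame. All remaining agents lie on the walls. Thus every $w_g$ is anchored, and by Lemma 1 it has a leaf of weight above $W/2$. By (4), these $k$ leaves are distinct and pairwise adjacent. ∎

**Theorem 1.** Fix $n\ge2$.

1. Unless $\mathrm P=\mathrm{NP}$, Problem 1 has no polynomial-time algorithm with factor $N^{1-\varepsilon}$, for any fixed $\varepsilon\in(0,1]$.
2. Under ETH, it has no polynomial-time algorithm with factor $o(N/\lambda(N))$.

*Proof:* We may take $n=2$, since the tasks can fix all further relative coordinates at zero. Run an algorithm with factor $A$ on the task of Lemma 2, obtaining a tree $T$, and compute $r_\infty(T)$. Suppose that

$$A(N)\cdot4200\,km/N\le1/2.\tag{5}$$

By (1), $r_\infty(T)\le1/2$ if $\Gamma$ has a $k$-clique, and $r_\infty(T)>1/\sqrt2$ otherwise. So the clique problem is decided in time polynomial in $N$.

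For part 1, take $N=\nu^{\lceil4/\varepsilon\rceil}$. For large $\nu$ we have $km\le\nu^2$, so both $N\ge20k\nu m$ and (5) hold for every $k\le\nu$. This solves the NP-hard clique problem in polynomial time.

For part 2, fix $k$ and take $N=\nu^2$. Then $h=\Theta(\log N)$, and (2) gives $m=O(\lambda(N))$. If $A(N)=o(N/\lambda(N))$, both $N\ge20k\nu m$ and (5) hold once $\nu$ exceeds a constant depending on $k$. Thus $k$-cliques are detected in time $O(\nu^C)$ with $C$ independent of $k$, contradicting Proposition 2. ∎

In the negative case of Lemma 2, no configuration satisfying $\psi$ is connected at range $1$. Changing the shapes of the pieces, allowing cycles, or switching links therefore does not avoid the lower bound.

**Remark 1.** Theorem 1 also holds when all truth sets have nonempty interior. By Hoffman's bound [13, Thm. 10.5], relaxing each inequality of a feasible rational system by $\eta$ keeps every solution within $\eta\,2^{\mathrm{poly}}$ of the original solution set. The exponent is polynomial in the size of the coefficient matrix. Choose $\eta>0$ of polynomial bit size so that no agent is displaced by more than $1/4$. The positive case of Lemma 2 is unchanged, and the negative case becomes $r^\star>1/2$. Only the constant in (5) needs to change.

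## VI. A Matching Algorithm

The algorithm averages $L$ configurations of $K$, where $1\le L\le N$ is a parameter. We first describe it with access to rough positions of a few agents in an optimal configuration. We then remove this access by enumeration.

### A. Scale, cells and nets

Let $x^\star\in K$ and a tree $T^\star$ attain $r^\star_\infty$, with $x_1^\star=0$. Let $D$ be the value of $r_\infty$ on the star centred at agent $1$. Then $r^\star_\infty\le D\le(N-1)r^\star_\infty$. If $D=0$, the star is optimal. Otherwise, one of the numbers $R=2^sD$ with $s\in\{0,\dots,\lceil\log N\rceil\}$ satisfies

$$Nr^\star_\infty\le R\le2Nr^\star_\infty.\tag{6}$$

Fix such an $R$ and put $\delta:=R/L\ge r^\star_\infty$. Partition the cube $[-R,R]^n$, which contains every $x_i^\star$, into $M:=(2L)^n$ cubical *cells* of side $\delta$. A *query* to agent $i$ returns the centre $c_i$ of the cell containing $x_i^\star$. For a set $Q$ of queried agents, let

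$$K(Q):=\{x\in K\cap[-R,R]^{nN}\mid \|x_i-c_i\|_\infty\le\delta/2\ \ \forall i\in Q\}.$$

This polytope contains $x^\star$, and linear programming finds a point in it.

A set $Q\subseteq\mathcal V$ is a *net* if every agent $i$ has some $j\in Q$ with $\|x_i^\star-x_j^\star\|_\infty\le2\delta$.

**Proposition 3.** Without knowing $x^\star$, one can list in polynomial time at most $4N^2$ nonempty sets, each of at most $4LM$ agents, of which at least one is a net.

*Proof:* See the Appendix. ∎

### B. Building a connected average

We maintain sets $Q_0,\dots,Q_L$ of queried agents and configurations $z^1,\dots,z^L$, with average $\bar z:=\frac1L\sum_s z^s$. For a queried agent $i$ and $0\le l\le L$, define

$$y_l(i):=\frac1L\Big(\sum_{s=1}^{l}z_i^s+(L-l)c_i\Big),\qquad \mathcal C_l:=\{\operatorname{cell}(y_l(i))\mid i\in Q_l\}.$$

The points $y_l(i)$ lie in the cube and lead from $y_0(i)=c_i$ to $y_L(i)=\bar z_i$ in short steps. The aim is to have an actual agent of $\bar z$ near each of them.

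**Algorithm 1.**

1. Query all agents of a net $Q$. Set $Q_0,\dots,Q_L$ equal to $Q$, and set $z^1,\dots,z^L$ equal to a point of $K(Q)$.
2. While some agent $i$ has $\operatorname{cell}(\bar z_i)\notin\mathcal C_L$:
   - Query $i$, and let $l$ be the least index with $\operatorname{cell}(y_l(i))\notin\mathcal C_l$.
   - Let $Q:=Q_l\cup\{i\}$, and replace each of $Q_l,\dots,Q_L$ by $Q$.
   - Replace each of $z^{l+1},\dots,z^L$ by a point of $K(Q)$.
3. Return $\bar z$.

**Lemma 3.** Algorithm 1 stops after at most $M^{L+1}$ iterations. It returns $\bar z\in K$ with $\beta(\bar z)\le7\sqrt n\,\delta$.

*Proof:* The index $l$ exists because $y_L(i)=\bar z_i$. An iteration with index $l$ leaves $y_0,\dots,y_l$ and $\mathcal C_0,\dots,\mathcal C_{l-1}$ unchanged, and it adds a cell to $\mathcal C_l$. So the vector $(|\mathcal C_0|,\dots,|\mathcal C_L|)\in\{1,\dots,M\}^{L+1}$ increases lexicographically. This bounds the number of iterations. Convexity gives $\bar z\in K$.

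Two invariants hold after step 1 and after every iteration:

(a) $Q_0\subseteq\dots\subseteq Q_L$, and $z^s\in K(Q_{s-1})$ for $1\le s\le L$.

(b) $\operatorname{cell}(y_s(j))\in\mathcal C_s$ for all $j\in Q_L$ and $0\le s\le L$.

Invariant (a) is immediate from the updates, and (b) is immediate after step 1. Consider (b) after an iteration with index $l$. For $s\ge l$ it holds because $Q_s=Q_L$. For $s<l$ it holds for the new agent by minimality of $l$, and for the retained agents by induction.

By (a), an agent of $Q_l$ is within $\delta/2$ of its cell centre in each of $z^{l+1},\dots,z^L$. Hence

$$\|\bar z_j-y_l(j)\|_\infty\le\delta/2\qquad\forall j\in Q_l.\tag{7}$$

We now connect all agents of the final $\bar z$, measuring distances in the maximum norm. By the stopping rule, each agent is within $\delta$ of some $i\in Q_L$. By (b), there are agents $i_l\in Q_l$, with $i_L=i$, such that $y_l(i_l)$ and $y_l(i)$ share a cell. By (7), $\bar z_{i_l}$ is within $3\delta/2$ of $y_l(i)$. Moreover,

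$$\|y_l(i)-y_{l-1}(i)\|_\infty=\|z_i^l-c_i\|_\infty/L\le2R/L=2\delta .$$

So $i_L,i_{L-1},\dots,i_0$ is a chain with steps at most $5\delta$, ending in $Q_0$.

It remains to connect $Q_0$, which contains the initial net. Any two of its agents are joined by a path of $T^\star$, whose steps in $x^\star$ are at most $\delta$. Replace each interior agent of this path by a net agent within $2\delta$ of it in $x^\star$. The result is a chain in $Q_0$ with steps at most $5\delta$ in $x^\star$. By (7), $\|\bar z_j-x_j^\star\|_\infty\le\delta$ for $j\in Q_0$, so the steps are at most $7\delta$ in $\bar z$. Passing to the Euclidean norm costs a factor $\sqrt n$. ∎

**Theorem 2.** Fix $n\ge1$. For every $1\le L\le N$, Problem 1 can be solved with factor $14\sqrt n\,N/L$ in time

$$2^{\,3(2L)^{n(L+2)}}\cdot\mathrm{poly}(\text{input size}).$$

In particular, the factor $O(N/\lambda(N))$ is achievable in polynomial time. For $n\ge2$ this order is optimal under ETH.

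*Proof:* Run Algorithm 1 for every candidate $R$, every set listed in Proposition 3, and every sequence of answers to the queries. An agent that is queried again receives its earlier answer. Abandon a run if some $K(Q)$ is empty.

The iteration bound of Lemma 3 does not depend on these choices being correct. A run therefore makes at most $4LM+M^{L+1}\le3M^{L+1}$ queries, each with $M$ possible answers. So there are at most $2^{3M^{L+2}}$ answer sequences. The stored configurations are solutions of linear programs whose data are the task and the cell boundaries, so their bit sizes stay polynomial. Each iteration thus takes polynomial time. Since $M\ge2$, the total number of iterations for a given $R$ and a given listed set is at most

$$M^{L+1}\cdot M^{3M^{L+1}}\le2^{3M^{L+2}}.$$

Every completed run returns a point of $K$. Among these choose $\bar z$ with the least $\beta(\bar z)$, and output its Euclidean minimum spanning tree $T$. The longest edge of $T$ has length $\beta(\bar z)$. One of the runs makes all choices correctly, so Lemma 3 and (6) give

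$$r(T)\le\beta(\bar z)\le7\sqrt n\,R/L\le14\sqrt n\,(N/L)\,r^\star .$$

For large $N$, choose the largest $L$ with $(2L)^{n(L+2)}\le\log N$. Then $L=\Theta(\lambda(N))$, and the first factor in the running time is at most $N^3$. For the finitely many smaller $N$, output any tree. Optimality is part 2 of Theorem 1. ∎

### C. Computational aspects

Both bounds come from the same count. Algorithm 1 advances a counter with about $L$ digits in a base polynomial in $L$. The selector controls depths written with $m$ digits in base $m^{1/3}$. Setting the number of counter states, or of depths, equal to $\log N$ gives $\Theta(\lambda(N))$ digits in each case.

Theorem 2 shows that the lower bound cannot be raised, but it is not a practical method. The algorithm is centralized, and $\lambda(N)$ grows extremely slowly. For practice, Theorem 1 means that a useful worst-case guarantee for token selection needs further assumptions on the tasks.

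## VII. Conclusions

For formation tasks in a fixed dimension $n\ge2$, we have shown under ETH that the best polynomial-time factor for choosing the communication tree is $\Theta(N\log\log\log N/\log\log N)$. The lower bound applies to every class of tasks that contains planar formations, including the full fragment of [1]. The matching upper bound is proved only for formation tasks. It remains open for missions with arbitrarily many time intervals or with *eventually* tasks.

## Appendix

### A. Proof of Proposition 1

Suppose a decomposition exists. On each edge $(u,v)$ of $T$, choose a common point $\xi_{uv}$ as in condition 3. Since $T$ is a tree, there is a configuration $x$ with $x_v-x_u=\xi_{uv}$ on all its edges. It satisfies the tasks on $T$ by condition 3, and the other tasks by condition 1. Thus $x\in K$ and $r(T)\le r_c$.

Conversely, let $x\in K$ attain $r(T)<r_c$, with relative positions $e_{ij}$. For $0<\alpha\le1/N$, put

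$$\bar{\mathcal B}^{ij}_{uv}:=e_{uv}+\alpha(\mathcal B_{ij}-e_{ij}).$$

Along a path with $p<N$ edges, these pieces sum to $e_{ij}+p\alpha(\mathcal B_{ij}-e_{ij})$. By convexity this lies in $\mathcal B_{ij}$, which gives condition 1. Condition 2 holds for small $\alpha$, because the truth sets are bounded. Condition 3 holds with the point $e_{uv}$. ∎

### B. Proof of Proposition 2

Split the $s$ clauses of a 3-CNF formula into $k$ groups of at most $\lceil s/k\rceil$ clauses. For each group, create a vertex for every assignment of its variables that satisfies it. Join compatible assignments from different groups. The graph has at most $k\,8^{\lceil s/k\rceil}$ vertices, and it has a $k$-clique exactly when the formula is satisfiable. A constant $C\ge3$ as in the statement would solve 3-SAT in time $O(2^{3Cs/k})$ for every fixed $k$, contradicting ETH. ∎

### C. Proof of Proposition 3

Let $t=4LM$. If $N\le t$, list only $\mathcal V$. Otherwise choose a prime $p$ with $N<p\le2N$. For each $(u,v)\in\mathbb Z_p^2$, list the set of agents whose indices occur among the residues $u+sv$, $1\le s\le t$. Omit empty sets.

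In each cell occupied by $x^\star$, fix one agent, and let $U$ be the set of agents within $\delta$ of it in $x^\star$, in the maximum norm. By (6), $U$ contains all agents within $\lfloor N/L\rfloor$ hops of it in $T^\star$. Hence

$$|U|\ge\min\{N,\lfloor N/L\rfloor+1\}\ge N/L .$$

For uniformly random $(u,v)$, the $t$ residues are uniform and pairwise independent. The number of them in $U$ has mean at least $t/(2L)=2M$, and its variance is at most its mean. By Chebyshev's inequality, this number is zero with probability at most $1/(2M)$. There are at most $M$ sets $U$, so some listed set meets all of them. That set is a net. ∎
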